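\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pP}{\mathbb P}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{The Largest Gain of Infinite-message Interaction over Polling in Collocated Networks of Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $m$ independent Bernoulli sources can be computed in a collocated network by polling: nodes announce their samples in full, in an adaptive order, and the announcements are entropy coded. The largest factor by which an unlimited number of arbitrary messages can improve on the sum-rate of the best polling scheme is studied. For source parameters in $[\alpha,\beta]$, with $m$ large and $m^{-1/60}\le\alpha\le\beta\le1/2$, this factor is shown to be $h_2(\beta)\log m/\sqrt{\alpha\beta}$ up to absolute constants. It is thus $\Theta(\log m)$ for fair bits, and can be a power of $m$ for sources with unequal biases. The upper bound holds for all $m\ge2$ and $\alpha>0$. The lower bound is attained in three rounds by a Boolean function built from a hash tree with noisy labels. As a consequence, for fair bits and any fixed grid containing $1/2$, the iterative algorithm of Ma and Ishwar overestimates the infinite-message sum-rate by a factor $\Theta(\log m)$ for the worst function.
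\end{abstract}

\section{Introduction}

This paper asks how much a collocated network can gain by letting its nodes disclose their samples a little at a time. Each of $m$ nodes observes an independent memoryless Bernoulli source, every broadcast is heard by all, and a sink has to recover a samplewise function $f$ of the sources. Ma and Ishwar \cite{MI} characterized the minimum sum-rate $R_{sum,\infty}$ that is attainable with an unlimited number of messages. They also gave an iterative algorithm which approximates it on a grid of source distributions.

On the coarsest possible grid, a sample is either untouched or completely known. The algorithm then finds the best \emph{polling} scheme, that is, the best entropy-coded decision tree. Everything that finer grids add to this is due to partial disclosure. Examples such as the minimum function show that the gain can be strict, but they do not indicate how large it can become in a large network, or how it depends on the sources.

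Our main result is that, for source parameters in $[\alpha,\beta]\subseteq(0,1/2]$, the largest ratio of the polling sum-rate to $R_{sum,\infty}$ has order
\[
\frac{h_2(\beta)}{\sqrt{\alpha\beta}}\,\log m ,
\]
where $h_2$ is the binary entropy function. The upper bound holds for all $m\ge2$. The lower bound is proved for large $m$ and $\alpha\ge m^{-1/60}$.

The infinite-message limit for two terminals was studied in \cite{MI2}, and the best order of polling for threshold functions in \cite{KK}. For fair bits, partial disclosure is closely related to the switching of diffusions \cite{JWW} and to the fractional query algorithms of Gross \cite{Gross}. Gross found a gain over decision trees approaching two and asked whether the gain is bounded. In worst-case, bounded-error query complexity, weak observations are known to help for relations \cite{GLSS} and, by a factor of roughly $\sqrt{\log m}$, for partial functions \cite{BB}. A recent separation for total functions is reported in \cite{PP}.

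The closest work is that of Pednekar and Podder \cite{PP}, who prove that the gain is $O(\log m)$ in that bounded-error model, where all bits have the same price. They use an entropy-regularized value function and control its curvature by its distances from a tangent line. Our upper bound uses this method, extended to zero-error computation and to unequal prices. The matching lower bound, including the full factor $\log m$ for fair bits, and the dependence on the source parameters are new to the best of our knowledge. The construction combines the weakly correlated guesses of \cite{GLSS,BB} with hash trees \cite{Merkle} and self-generated challenges \cite{FS}, as these are used in proofs of work \cite{Coelho,MMV}. Its new ingredient is that the hashing itself is done by weak messages.

Sec.~\ref{sec:problem} formulates the problem and recalls two known results. Sec.~\ref{sec:main} states the main result and proves the upper bound. Sec.~\ref{sec:function} proves the lower bound. Sec.~\ref{sec:grid} applies both to the iterative algorithm.

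\section{Interaction and Polling in Collocated Networks}\label{sec:problem}

\subsection{Problem formulation}

We use the model of \cite{MI}. Node-$i$ observes iid samples of $X_i\sim\mathrm{Ber}(p_i)$, and the $m\ge2$ sources are independent. After relabeling symbols and discarding constant sources, $0<p_i\le1/2$. Let $\bp:=(p_1,\ldots,p_m)$ and let $f:\{0,1\}^m\to\mathcal Z$. The nodes broadcast in cyclic order, starting with node-$1$. A message may depend on the sender's block of samples and on all earlier messages, and it may be null. A round consists of $m$ messages.

The minimum sum-rate of $t$ messages from which the sink can recover the block of values of $f$, with vanishing block error probability, is denoted by $R_{sum,t}$. Its limit as $t\to\infty$ is $R_{sum,\infty}$. Rates are in bits, and $\log$ has base two.

\begin{definition}
A polling scheme for $f$ is a decision tree which reads each $X_i$ at most once and outputs $f(X^m)$ on every input. The polling sum-rate is
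\[
R_{poll}:=\min\ \E\sum_{i\ \mathrm{polled}}h_2(p_i),
\]
where the minimum is over polling schemes. For $0<\alpha\le\beta\le1/2$, the largest gain is
\[
G(m;\alpha,\beta):=\sup\frac{R_{poll}}{R_{sum,\infty}},
\]
where the supremum is over all nonconstant $f$ and all $\bp\in[\alpha,\beta]^m$.
\end{definition}

\subsection{Characterizations of $R_{sum,t}$ and $R_{sum,\infty}$}

For $\bq\in[0,1]^m$ let $H(\bq):=\sum_ih_2(q_i)$. Let $\mathcal P_f$ be the set of $\bq$ such that $f$ is constant on the support of $\prod_i\mathrm{Ber}(q_i)$.

\begin{fact}\label{fact:finite}
(\cite[Corollary~1]{MIG}, \cite[Fact~1]{MI}) $R_{sum,t}$ is the minimum of $I(X^m;U^t)$ over finite-valued $U^t$ such that $H(f(X^m)|U^t)=0$ and each $U_\tau$ is generated from $U^{\tau-1}$ and the source of the $\tau$-th sender alone.
\end{fact}

\begin{fact}\label{fact:concave}
(\cite[Theorem~1]{MI}) Suppose that $\rho:[0,1]^m\to\mathbb R$ is concave in each coordinate separately and that $\rho\ge H$ on $\mathcal P_f$. Then $R_{sum,\infty}\ge H(\bp)-\rho(\bp)$.
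\end{fact}

\begin{remark}
(i) A polling scheme can be run with one poll per round. By Fact~\ref{fact:finite} and the chain rule, $H(f(X^m))\le R_{sum,\infty}\le R_{sum,m^2}\le R_{poll}$. (ii) Polling already benefits from block compression and from an order that adapts to each sample, so $G$ measures the benefit of partial disclosure alone.
\end{remark}

\section{Characterization of the Largest Gain}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,m_0>0$ such that the following hold for $0<\alpha\le\beta\le1/2$.

(i) For all $m\ge2$,
\[
G(m;\alpha,\beta)\le C\,\frac{h_2(\beta)}{\sqrt{\alpha\beta}}\log m .
\]

(ii) If $m\ge m_0$ and $\alpha\ge m^{-1/60}$, there are a nonconstant $f:\{0,1\}^m\to\{0,1\}$ and a $\bp\in\{\alpha,\beta\}^m$ for which
\[
G(m;\alpha,\beta)\ge\frac{R_{poll}}{R_{sum,3m}}\ge c\,\frac{h_2(\beta)}{\sqrt{\alpha\beta}}\log m .
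\]
\end{theorem}

\begin{remark}
In the range of part (ii), the largest gain is $\Theta(\log m)$ for fair bits and $\Theta(\log m\,\log(1/p))$ for iid $\mathrm{Ber}(p)$ sources. When fair bits are mixed with $\mathrm{Ber}(\alpha)$ bits it is $\Theta(\log m/\sqrt\alpha)$, which reaches order $m^{1/120}\log m$. The exponent $1/60$ has not been optimized, and the order of $G$ for smaller $\alpha$ is not determined here.
\end{remark}

To prove part (i) we turn the cost of polling into a functional to which Fact~\ref{fact:concave} applies. As a function of the source distribution, that cost has corners where the best tree changes, and the curvature of $H$ cannot absorb a corner. We therefore smooth the choice of the next node. The smoothed cost cannot bend much in coordinate $i$, because otherwise it would pay to poll node-$i$ first.

\subsection{The smoothed polling functional}

Fix $f$ and $\bp\in[\alpha,\beta]^m$. Give node-$i$ the price and weight
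\[
L_i:=2\sqrt{p_i/\alpha}\,\ln m\ge1,\qquad w_i:=e^{-L_i}\le m^{-2}.
\]
A \emph{state} is a string $s\in\{0,1,*\}^m$. Its set of free nodes is $F(s):=\{j:s_j=*\}$, and $s[j,x]$ is the state obtained by setting $s_j=x$. The state with all nodes free is $s_*$. A state is \emph{terminal} if $f$ is constant on the subcube that it describes. Let $z_s:=1-\sum_{j\notin F(s)}w_j\in(0,1]$.

Define functions $V_s$ of $\bq\in[0,1]^m$ by induction on $|F(s)|$. For $j\in F(s)$ let
\[
W_{s,j}:=(1-q_j)V_{s[j,0]}+q_jV_{s[j,1]} .
\]
Set $V_s:=0$ if $s$ is terminal, and otherwise define $V_s$ by
\begin{equation}\label{eq:soft}
z_se^{-V_s}=\sum_{j\in F(s)}w_je^{-W_{s,j}} .
\end{equation}
For terminal $s$, (\ref{eq:soft}) holds with ``$\ge$'' in place of ``$=$'', since $\sum_jw_j\le1$.

The function $V_s$ is smooth and depends only on the coordinates in $F(s)$. Hence $W_{s,i}$ is affine in $q_i$. Since $-\ln\sum_jw_je^{-x_j}$ is concave and nondecreasing in $(x_j)$, induction shows that $V_s$ is concave in each coordinate.

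\begin{lemma}\label{lem:basic}
(i) For every state $s$, every $i\in F(s)$ and every $\bq$, we have $0\le V_s-W_{s,i}\le L_i$. (ii) Some polling scheme satisfies $\E\sum_{j\ \mathrm{polled}}L_j\le2V_{s_*}(\bp)$.
\end{lemma}

\begin{IEEEproof}
(i) The claim is trivial for terminal $s$. Otherwise, keeping only the term $j=i$ in (\ref{eq:soft}) gives the upper bound. For the lower bound we use induction on $|F(s)|$. With all sums taken over $j\in F(s)\setminus\{i\}$,
\begin{align*}
\sum_jw_je^{-W_{s,j}}
&\stackrel{(a)}{\le}\sum_jw_j\,e^{-(1-q_i)W_{s[i,0],j}-q_iW_{s[i,1],j}}\\
&\stackrel{(b)}{\le}\Big(\sum_jw_je^{-W_{s[i,0],j}}\Big)^{1-q_i}\Big(\sum_jw_je^{-W_{s[i,1],j}}\Big)^{q_i}
\stackrel{(c)}{\le}(z_s-w_i)e^{-W_{s,i}} .
\end{align*}
Step (a) applies the induction hypothesis at $s[j,0]$ and $s[j,1]$ and exchanges the two averages. Step (b) is H\"older's inequality. Step (c) is (\ref{eq:soft}), or its terminal version, at $s[i,0]$ and $s[i,1]$. Adding the term $j=i$ gives $V_s\ge W_{s,i}$.

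(ii) We have $z_s\ge|F(s)|/m$ and $L_j\ge2\ln m$. For nonterminal $s$, (\ref{eq:soft}) therefore gives
\[
V_s\ge\min_{j\in F(s)}(L_j+W_{s,j})-\ln m\ge\min_{j\in F(s)}(L_j/2+W_{s,j}).
\]
At each state, poll a node attaining the last minimum for $\bq=\bp$. The claim follows by induction.
\end{IEEEproof}

The next bound involves the price of node-$i$ only, however large the other prices are.

\begin{lemma}\label{lem:curv}
If $\delta>0$ and $q_i\pm\delta\in[0,1]$, then $\delta^2\,\partial^2V_s/\partial q_i^2\ge-48L_i^2$ at $\bq$, for every state $s$.
\end{lemma}

\begin{IEEEproof}
Write $L:=L_i$. Replace $q_i$ by $q_i+\theta\delta$ and regard all functions as functions of $\theta\in[-1,1]$. Let
\[
\Gamma^\pm g:=g(0)\pm g'(0)-g(\pm1).
\]
These quantities are linear in $g$, vanish for affine $g$, and are nonnegative for concave $g$. By Lemma~\ref{lem:basic}(i), each $V_s$ is the sum of an affine function and a function with values in $[0,L]$. Thus
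\begin{equation}\label{eq:gap}
\Gamma^+g+\Gamma^-g=2g(0)-g(1)-g(-1)\le2L
\end{equation}
for $g=V_s$. The same holds for $g=W_{s,j}$, which is affine if $j=i$ and is a fixed mixture of $V_{s[j,0]}$ and $V_{s[j,1]}$ otherwise.

Let $\psi(x):=24Lx-2x^2$, so that $\psi'\ge16L$ on $[0,2L]$. In view of (\ref{eq:gap}), it suffices to prove that
\begin{equation}\label{eq:induct}
-g''(0)\le\psi(\Gamma^+g)+\psi(\Gamma^-g)
\end{equation}
for $g=V_s$. We use induction on $|F(s)|$, the terminal case being trivial. By the induction hypothesis and the concavity of $\psi$, (\ref{eq:induct}) holds for every $g=W_{s,j}$.

Let $J$ be a random free node with $\pP(J=j)=w_je^{V_s(0)-W_{s,j}(0)}/z_s$. Then (\ref{eq:soft}) reads
\[
V_s(0)-V_s(\theta)=\ln\E\,e^{W_{s,J}(0)-W_{s,J}(\theta)} .
\]
Put $B:=W_{s,J}'(0)-V_s'(0)$ and $A^\pm:=\Gamma^\pm W_{s,J}$. Differentiating at $0$ and evaluating at $\pm1$, we obtain
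\begin{equation}\label{eq:three}
\E B=0,\qquad -V_s''(0)=-\E W_{s,J}''(0)+\E B^2,\qquad \Gamma^\pm V_s=\ln\E\,e^{A^\pm\mp B}.
\end{equation}

Fix one of the two signs, and write $x_+:=\max(x,0)$. The variable $Y:=A^\pm-\E A^\pm\mp B$ has mean zero, and
\[
\Lambda:=\ln\E e^Y=\Gamma^\pm V_s-\E A^\pm\in[0,2L].
\]
We have
\[
1+\frac{\E Y_+^2}{8L^2}\stackrel{(d)}{\le}\E\,e^{Y/(2L)}\stackrel{(e)}{\le}e^{\Lambda/(2L)}\le1+\frac\Lambda L .
\]
Step (d) uses $e^x\ge1+x+x_+^2/2$, and step (e) is Jensen's inequality, since $2L\ge1$. Hence $\E Y_+^2\le8L\Lambda$. As $(\mp B)_+\le Y_++|A^\pm-\E A^\pm|$, it follows that
\[
\E(\mp B)_+^2\le16L\Lambda+2\Var A^\pm .
\]
On the other hand, $\E\psi(A^\pm)=\psi(\E A^\pm)-2\Var A^\pm$. Therefore
\[
\E\psi(A^\pm)+\E(\mp B)_+^2\le\psi(\E A^\pm)+16L\Lambda\le\psi(\Gamma^\pm V_s).
\]
Add these inequalities for the two signs. Together with (\ref{eq:three}), and (\ref{eq:induct}) for $W_{s,J}$, this gives (\ref{eq:induct}) for $V_s$.
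\end{IEEEproof}

\subsection{Proof of the upper bound}

Lemma~\ref{lem:curv} degenerates near $q_i=0$ and $q_i=1$. We avoid these regions by treating a source as already polled once $q_i$ is far from $p_i$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Let $u_i:=2(q_i-p_i)/p_i$ and $\eta(u):=(1-u^2)_+^2$. Draw a random state $S$ with independent coordinates: $S_i=*$ with probability $\eta(u_i)$, and otherwise $S_i\sim\mathrm{Ber}(q_i)$. Define
\[
\Phi(\bq):=\E V_S(\bq).
\]
Then $\Phi(\bp)=V_{s_*}(\bp)$. A coordinate can be free only if $0<q_i<1$, so the subcube described by $S$ lies in the support of $\prod_i\mathrm{Ber}(q_i)$. Hence $\Phi=0$ on $\mathcal P_f$.

Fix all coordinates except $q_i$. By conditioning on $(S_j)_{j\ne i}$, we see that $\Phi$ is a fixed mixture of functions of the form
\[
W_{s,i}+\eta(u_i)D,\qquad D:=V_s-W_{s,i}.
\]
It is therefore continuously differentiable, and affine on each side of the interval $|u_i|\le1$.

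Let primes denote derivatives in $u_i$. On $|u_i|\le2$, the function $D$ is concave with values in $[0,L_i]$. Thus $|D'|\le L_i$ on $|u_i|<1$. On this interval we also have $|\eta'|\le2$, $\eta''\ge-4$, and $D''\ge-48L_i^2$ by Lemma~\ref{lem:curv} with $\delta=p_i/2$. So $(\eta D)''\ge-8L_i-48L_i^2\ge-56L_i^2$. Consequently, for $|u_i|<1$,
\[
\frac{\partial^2\Phi}{\partial q_i^2}\ge-\frac{224L_i^2}{p_i^2}=-\frac{896\ln^2m}{\alpha p_i},
\qquad
\frac{\partial^2H}{\partial q_i^2}\le-\frac1{q_i}\le-\frac2{3p_i}.
\]
It follows that $\rho:=H-\alpha\Phi/(1344\ln^2m)$ is concave in each coordinate and equals $H$ on $\mathcal P_f$. By Fact~\ref{fact:concave}, the scheme of Lemma~\ref{lem:basic}(ii) satisfies
\begin{equation}\label{eq:sqrt}
R_{sum,\infty}\ge\frac{\alpha V_{s_*}(\bp)}{1344\ln^2m}\ge\frac{\sqrt\alpha}{1344\ln m}\,\E\sum_{j\ \mathrm{polled}}\sqrt{p_j}.
\end{equation}

Finally, $x\log(1/x)\le h_2(x)\le x\log(e^2/x)$, and $\sqrt x\log(e^2/x)$ increases on $(0,1]$. For $x\le\beta\le1/2$ this gives
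\[
h_2(x)/\sqrt x\le\sqrt\beta\log(e^2/\beta)\le4h_2(\beta)/\sqrt\beta .
\]
Together with (\ref{eq:sqrt}), this yields $R_{poll}\le5376\,h_2(\beta)(\alpha\beta)^{-1/2}(\ln m)\,R_{sum,\infty}$.
\end{IEEEproof}

\section{A Function Attaining the Largest Gain}\label{sec:function}

Consider $k$ pairs of $\mathrm{Ber}(p)$ bits, and the task of selecting one bit from each pair so that the selected bits have mean about $p(1-\gamma)$. Weak messages accomplish this at rate $O(kp\gamma^2)$, whereas polling has to examine about $\gamma k$ pairs. The difficulty is to make the task compulsory for a total function while keeping the cost of certifying the function value small.

We regard the selection as a noisy hash of the address at which the pairs were found. With polynomially many nodes, a bias $\gamma$ of order $1/\log m$ is enough to hash $2k$ bits to $k$ bits. Many such tasks can then be arranged in a tree, of which only a few randomly chosen paths need to be checked.

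\subsection{Construction}

Set
\[
b:=\Big\lfloor\frac{\log m}{13}\Big\rfloor,\quad k:=2^b,\quad M:=k^9,\quad
d:=\Big\lceil\frac kb\Big\rceil,\quad d':=\Big\lceil\sqrt{\frac\alpha\beta}\,\frac kb\Big\rceil,\quad
\ell:=\Big\lfloor\frac k{2b}\Big\rfloor .
\]
Throughout this section $m$ exceeds a sufficiently large absolute constant. Since $m<(2k)^{13}$, the hypothesis $\alpha\ge m^{-1/60}$ implies $\alpha\ge k^{-1/4}$. All estimates below are uniform in $\alpha$ and $\beta$.

A \emph{label} is a string in $\{0,1\}^k$, and an \emph{address} is an ordered pair of labels. A \emph{table} is an array of cells indexed by $[k]\times[M]$. Given a map $\kappa$ from addresses to $[M]^k$, the \emph{row} at address $a$ consists of the $k$ cells $(j,\kappa_j(a))$, $j\in[k]$. Different rows may overlap. We choose $\kappa$ by the standard random coding argument for list-recoverable codes.

\begin{lemma}\label{lem:code}
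There is a map $\kappa$ such that, for every set $Q$ of at most $k^4$ cells, fewer than $k^4$ addresses have at least $d$ cells of their row in $Q$.
\end{lemma}

\begin{IEEEproof}
Choose $\kappa$ uniformly at random. It suffices to consider $|Q|=k^4$, and there are at most $k^{10k^4}$ such sets. A given row has at least $d$ cells in $Q$ with probability at most $\binom kd(k^4/M)^d\le k^{-4d}$, independently across addresses. There are $2^{2k}\le k^{2d}$ addresses. The probability of failure is thus at most $k^{10k^4}(k^{2d}k^{-4d})^{k^4}<1$.
\end{IEEEproof}

Take a complete binary tree of depth $2b$. It has $k^2$ leaves, which are identified with the strings in $\{0,1\}^{2b}$. The sources are placed in cells as follows.

\emph{Cells of the tree.} Each internal vertex has its own table, and each leaf has a single row of $k$ cells. Each of these cells holds two sources $Z^0,Z^1$. Let $(p_v,d_v):=(\alpha,d)$ if $v$ is internal, and $(p_v,d_v):=(\beta,d')$ if $v$ is a leaf. The sources at $v$ are $\mathrm{Ber}(p_v)$. A row at $v$, with cells $(Z_j^0,Z_j^1)_{j\in[k]}$, \emph{accepts} the label $y$ if
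\begin{equation}\label{eq:accept}
\sum_{j=1}^kZ_j^{y_j}\le p_v(k-2d_v).
\end{equation}

\emph{Top cells.} There is one further table, the top table. Each of its cells holds two groups of $\lambda:=\lceil b/\alpha\rceil\le k$ sources, all $\mathrm{Ber}(\alpha)$. The parities of the two groups are the cell's \emph{flag} and \emph{coin}. Since $(1-2\alpha)^\lambda\le1/k$, each parity takes either value with probability at most $(1+1/k)/2$. The \emph{top row of $y$} is the row of this table at address $(y,y)$. It is \emph{live} if at least $k/4$ of its flags equal $1$. Its first $2b\ell$ coins, cut into strings of length $2b$, \emph{name} $\ell$ leaves, possibly with repetitions.

This uses at most $4k^{12}<m$ sources. The remaining sources are $\mathrm{Ber}(\alpha)$ and do not affect $f$.

\begin{definition}
An \emph{opening} of a leaf under the label $y$ assigns labels to the vertices on the path from that leaf to the root, and to their siblings, so that
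\begin{enumerate}
\item the root has label $y$;
\item the label of the leaf is accepted by its row;
\item the label of each internal vertex on the path is accepted by the row of its table whose address is the pair of labels of its children.
\end{enumerate}
Let $f=1$ if there is a label $y$ whose top row is live and names only leaves that have an opening under $y$. Otherwise let $f=0$.
\end{definition}

At every vertex, $p_vd_v\ge\alpha k/b\ge k^{3/4}/b$. By Hoeffding's inequality, a sum of at most $k$ independent bits deviates from its mean by at least $p_vd_v$, in a specified direction, with probability at most
\begin{equation}\label{eq:eps}
\epsilon:=\exp(-2\sqrt k/b^2).
\end{equation}
This decays faster than any power of $m$.

\subsection{A three-round scheme}

\begin{lemma}\label{lem:scheme}
With a suitable numbering of the nodes, $R_{sum,3m}\le900\,\alpha k^3/b^2$. Moreover, $\pP(f=0)\le2k^2\epsilon$.
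\end{lemma}

\begin{IEEEproof}
Number the nodes so that the sources at each vertex precede those at its parent, and the top table follows the tree. We specify the auxiliary variables in Fact~\ref{fact:finite}. All messages not mentioned are null.

\emph{Round 1.} Labels are generated from the leaves to the root. At a leaf $v$ we use its row, and at an internal vertex $v$ the row addressed by the labels of its children. Let $\gamma_v:=6d_v/k\le1$. For each $j\in[k]$, the node holding $Z_j^0$ in this row sends a bit $y_j$, through the test channel for which $y_j$ is uniform and
\[
\pP(Z_j^0=1\mid y_j=0)=p_v(1-\gamma_v),\qquad \pP(Z_j^0=1\mid y_j=1)=p_v(1+\gamma_v).
\]
These bits form the label of $v$. Once the root has a label, all sources in the top row of that label are announced.

\emph{Round 2.} For each named leaf, all sources in the rows that were used along its path are announced.

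\emph{Round 3.} If the top row is live and all these rows accept their labels, then the sink knows that $f=1$. Otherwise all remaining sources are announced.

The messages always determine $f$. We first bound the probability that Round 3 is needed. The choice of the row at $v$ is independent of the sources at $v$. So the bits $Z_j^{y_j}$ are independent with mean $p_v(1-\gamma_v/2)$, and their sum has mean $p_v(k-3d_v)$. By (\ref{eq:eps}), the row fails to accept its label with probability at most $\epsilon$. By Hoeffding's inequality, the top row fails to be live with probability at most $e^{-k/10}\le\epsilon$. There are $2k^2-1$ vertices, so Round 3 is needed with probability at most $2k^2\epsilon$. This also bounds $\pP(f=0)$.

We now bound $I(X^m;U^{3m})$ by the chain rule. Bounding relative entropy by $\chi^2$-divergence, each label bit contributes
\[
I(Z_j^0;y_j)\le\frac{p_v\gamma_v^2}{(1-p_v)\ln2}\le3p_v\gamma_v^2\le\frac{432\,\alpha}{b^2},
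\]
because $d_v\le2\sqrt{\alpha/p_v}\,k/b$. There are fewer than $2k^3$ label bits. Each announced source contributes at most one bit. In the first two rounds, at most $2\lambda k+2k\ell(2b+1)\le5k^2$ sources are announced. Hence
\[
R_{sum,3m}\le864\,\alpha k^3/b^2+5k^2+2k^2\epsilon m\le900\,\alpha k^3/b^2,
\]
where the last step uses $\alpha\ge k^{-1/4}$.
\end{IEEEproof}

\subsection{The cost of polling}

\begin{lemma}\label{lem:poll}
$R_{poll}\ge h_2(\beta)\,d'k^2/32$.
\end{lemma}

The proof shows that a polling scheme has to work on a leaf before it can learn whether that leaf will be named. It must therefore work on a constant fraction of all the leaves.

\begin{IEEEproof}
Fix a polling scheme. Interrupt it just before the sum of $h_2(p_i)$ over the polled nodes would exceed the budget $h_2(\beta)d'k^2/16$. It suffices to show that the scheme finishes within this budget with probability at most $1/2$. Within the budget it polls at most $d'k^2/16$ sources at leaves, and at most $k^3/h_2(\alpha)\le k^4$ sources in all.

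Whenever a source is polled, we \emph{expose} its entire cell. Each step exposes at most one new cell. Given everything polled or exposed so far, the unexposed cells are independent and have their original distributions.

A row at $v$ is \emph{reached} at the step at which its number of exposed cells becomes $d_v$. For top rows we use the threshold $d$. Rows in different tables or leaves are reached at different steps. When a row at an internal vertex, or a top row, is reached, the labels in its address are said to be \emph{posted}.

At most $k^2/16$ leaves have their row reached. By Lemma~\ref{lem:code}, fewer than $k^4$ rows are reached in each of the $k^2$ tables. In total, at most $2k^6$ rows are reached and at most $4k^6$ labels are posted. List the rows in the order in which they are reached, breaking ties by a fixed rule. We consider two events.

1) Let $\mathcal B_1$ be the event that some reached row of the tree accepts a label that was posted before the row was reached. Condition on the history up to the step at which the $r$-th row is reached, and suppose that this row is at a vertex $v$. The labels posted earlier are then fixed, and $k-d_v$ cells of the row are unexposed. For each such label, these cells contribute to the left side of (\ref{eq:accept}) a sum of independent bits with mean $p_v(k-d_v)$. By (\ref{eq:eps}), the label is accepted with conditional probability at most $\epsilon$. Summing over labels and over $r$ gives
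\[
\pP(\mathcal B_1)\le8k^{12}\epsilon .
\]

2) Let $\mathcal B_2$ be the event that some reached top row names only leaves whose rows were reached before it. Condition on the history up to the step at which the $r$-th top row is reached. At most a fraction $1/16$ of the leaves have been reached, so at most $2^k16^{-\ell}$ coin strings name only these leaves. Each string has conditional probability at most $((1+1/k)/2)^{k-d}\le e\,2^{d-k}$. Summing over $r$ gives
\[
\pP(\mathcal B_2)\le e\,k^4\,2^{d-4\ell}\le e\,k^4\,2^{5-k/b}.
\]

Suppose that on an input $x$ with $f(x)=1$ the scheme finishes within the budget, and that $\mathcal B_1$ does not occur. We show that $\mathcal B_2$ occurs. Form $x'$ from $x$ by two changes. In each unexposed cell of the tree, set both sources to $1$. In each unexposed top cell, set the sources of the flag to $0$. The scheme behaves identically on $x$ and $x'$, so $f(x')=1$. Let $y$ be a label witnessing this.

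The top row of $y$ is live in $x'$. It therefore has at least $k/4\ge d$ exposed cells and was reached. No coin was changed, so it names the same leaves in $x$ and $x'$.

Take any named leaf, together with an opening of it under $y$ in $x'$. Each row of the opening satisfies (\ref{eq:accept}) in $x'$, where every unexposed cell contributes $1$. Since $p_v\le1/2$, the row has at least $k/2\ge d_v$ exposed cells and was reached. It also accepts its label in $x$, because $x\le x'$ on the cells of the tree.

The label accepted by a row of the opening occurs in the address of the next row up, which for the root is the top row of $y$. That label is posted when the next row is reached. Since $\mathcal B_1$ does not occur, each row of the opening was reached before the next. In particular, the row of the leaf was reached before the top row of $y$. This holds for every named leaf, so $\mathcal B_2$ occurs.

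The probability of finishing within the budget is therefore at most $\pP(f=0)+\pP(\mathcal B_1)+\pP(\mathcal B_2)\le1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
The function $f$ vanishes on the all-zero input, and by Lemma~\ref{lem:scheme} it is not identically zero. Lemmas~\ref{lem:scheme} and~\ref{lem:poll} give
\[
\frac{R_{poll}}{R_{sum,3m}}\ge\frac{h_2(\beta)\sqrt{\alpha/\beta}\;k^3/(32b)}{900\,\alpha k^3/b^2}
=\frac{b}{28800}\cdot\frac{h_2(\beta)}{\sqrt{\alpha\beta}} .
\]
Since $b\ge(\log m)/14$ and $R_{sum,\infty}\le R_{sum,3m}$, the claim follows.
\end{IEEEproof}

\begin{remark}
Suppose that the bits are fair. (i) Adding an unused source to $f$ modulo two makes $f$ balanced. This does not decrease $R_{poll}$, and it increases $R_{sum,3m}$ by at most one. (ii) The posterior means $\mu_i$ of $2X_i-1$ in our scheme form a zero-error fractional query algorithm in the sense of \cite{Gross}. Its cost $\E\sum_i\mu_i^2$ is at most $(2\ln2)\,I(X^m;U^{3m})$ by Pinsker's inequality. The ratio in the first open question of \cite{Gross} can therefore be of order $\log m$.
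\end{remark}

\section{Step Size in the Iterative Algorithm}\label{sec:grid}

Let $\bp=(1/2,\ldots,1/2)$ and let $1/\Delta$ be an even integer. The discretized algorithm of \cite{MI} works on the grid $\{0,\Delta,\ldots,1\}^m$. It starts from the function $\rho_0$ which equals $H$ on $\mathcal P_f$ and $-\infty$ elsewhere. Cycling through the coordinates, it replaces the current function by its least concave majorant along the grid lines in that direction. The iterates increase to the least majorant $\rho^\Delta$ of $\rho_0$ that is concave along all grid lines. The resulting estimate of $R_{sum,\infty}$ is $R^\Delta:=H(\bp)-\rho^\Delta(\bp)$.

\begin{corollary}
For fair bits and every $f$, we have $\Delta R_{poll}\le R^\Delta\le R_{poll}$. Hence, for $m\ge m_0$,
\[
2c\,\Delta\log m\le\sup_{f\ \mathrm{nonconstant}}\frac{R^\Delta}{R_{sum,\infty}}\le2C\log m .
\]
\end{corollary}

\begin{IEEEproof}
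Identify states with points of $\{0,1/2,1\}^m$. Let $P_s$ be the least expected number of further polls needed from state $s$. It vanishes at terminal states, and elsewhere
\[
P_s=1+\min_{i\in F(s)}\tfrac12\big(P_{s[i,0]}+P_{s[i,1]}\big).
\]
Because $\rho^\Delta$ majorizes $\rho_0$ and is concave along grid lines, $H-\rho^\Delta$ satisfies the same relations with ``$\le$''. Thus $R^\Delta\le P_{s_*}=R_{poll}$.

For the other inequality, extend $P$ to a function $\Psi$ on $[0,1]^m$ by interpolating linearly in each coordinate on $[0,1/2]$ and on $[1/2,1]$. Then $\Psi=0$ on $\mathcal P_f$, since only terminal states enter the interpolation there. Along any coordinate line, $\Psi(1/2)\le1+(\Psi(0)+\Psi(1))/2$. So the second difference of $\Psi$ with step $\Delta$ is at least $-4\Delta$ at $1/2$, and it is zero at the other interior grid points. Every second difference of $h_2$ is at most $-4\Delta^2$. Hence $H-\Delta\Psi$ is concave along all grid lines and majorizes $\rho_0$. It therefore majorizes $\rho^\Delta$, and $R^\Delta\ge\Delta\Psi(\bp)=\Delta R_{poll}$.

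The last assertion follows from Theorem~\ref{thm:main} with $\alpha=\beta=1/2$.
\end{IEEEproof}

For fair bits, three grid points per source thus already determine $R_{sum,\infty}$ to within a factor $O(\log m)$. A constant-factor guarantee for all functions requires $\Delta=O(1/\log m)$, however many iterations are run.

\end{document}
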